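# A Dimension-Free Proximal Branch-and-Bound Algorithm for Mixed-Integer Stochastic Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atakan and Sen showed that branch and bound based on Progressive Hedging (PH) converges, in the limit, on $T$-stage mixed-integer stochastic convex programs. Their search tree can be exponential in the number $S$ of scenarios. We give an algorithm whose subproblem count, for fixed horizon and relative tolerances, is polynomial in $S$ and independent of the number of continuous variables.

Suppose that each scenario has at most $M$ integer assignments, and that the continuous decisions of some optimal policy have Euclidean norm at most a known $D_t$ at each stage $t<T$. For tolerances $\delta_t\le D_t$, let $N=\prod_{t<T}(\lfloor D_t^2/\delta_t^2\rfloor+1)$. After at most $(2SM)^N$ convex single-scenario subproblems, the algorithm returns a policy that is feasible in every scenario and costs no more than the optimum. Its integer decisions are nonanticipative, and its continuous decisions are nonanticipative to within $\delta_t$. No constraint qualification is needed. For bounded costs, a randomized variant with an additive cost error is linear in $S$. An oracle lower bound shows that, for fixed $T$, small tolerances and unrestricted dimension, the exponent $N$ is optimal up to a constant factor.

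**Keywords.** multi-stage mixed-integer stochastic convex programming; progressive hedging; branch and bound; oracle complexity.

## 1. Introduction

Planning models often combine discrete choices with many continuous decisions, such as capacities or inventories, that are made before the data are known. A mixed-integer stochastic convex program (MISCP) is therefore large in two ways: it has many scenarios, and many continuous variables link its stages. Decomposition methods aim to solve it through small subproblems.

Progressive Hedging (Rockafellar and Wets, 1991) does this for convex programs. Carøe and Schultz (1999) and Barnett et al. (2017) handle integrality by placing mixed-integer scenario subproblems inside branch and bound. The PH-BAB algorithm of Atakan and Sen (2018) needs only convex subproblems. Their main result (Proposition 4) states that its lower and upper bounds converge to the optimal value, and that accumulation points of its incumbents are optimal. The hypotheses include a constraint qualification at every feasible node (their A3), a finite feasibility test for the undecomposed nodal problem (A4), and convergent nodal bounds (A9). No rate is given, and the tree can need $2^{S/2}$ nodes to reach a constant gap (see §2).

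Stagewise methods avoid this growth by approximating nonconvex value functions; see Bansal and Küçükyavuz (2026) for a recent convergent method. The closest complexity result is that of Zhang and Sun (2022), who also allow nonconvex data. Under an exact-penalty assumption, and with normalized constants, they obtain $O((2T/\varepsilon)^d)$ iterations in state dimension $d$. Thus one guarantee is exponential in $S$ and the other in $d$. We know of no earlier bound for general MISCPs that avoids both, and we ask:

> *At a fixed accuracy, can a multi-stage MISCP be solved with a number of convex scenario subproblems that is polynomial in the number of scenarios and independent of the number of continuous variables?*

Consider a scenario tree with $T\ge2$ stages. Its leaves are the scenarios $s=1,\dots,S$, with probabilities $p_s>0$. We reserve the word *vertex* for this tree and *node* for search trees. The decision in a scenario is $x=(u,y,z)$, where

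- $u=(u_1,\dots,u_{T-1})$ collects the continuous decisions of stages $t<T$;
- $y$ is the continuous decision of stage $T$;
- $z=(z_1,\dots,z_T)$ collects the integer decisions.

A policy $X=(x_s)$ is nonanticipative, written $X\in\mathcal N$, if scenarios through the same stage-$t$ vertex have the same stage-$t$ decisions. The problem is

$$z^\star=\min\Big\{F(X)=\sum_{s=1}^S p_sf_s(x_s)\ \Big|\ x_s\in C_s,\ z_s\text{ integer}\ \ \forall s,\quad X\in\mathcal N\Big\},\tag{$\mathcal P$}$$

where each $C_s$ is closed and convex, and each $f_s$ is closed, proper and convex. We write $|\cdot|$ for the Euclidean norm and assume the following throughout.

**B1.** Each $z_t$ ranges over a known finite set $Z_t$. We put $M=\prod_{t=1}^T|Z_t|$.

**B2.** There is an optimal policy $X^\star$, of finite cost, with $|u^\star_{st}|\le D_t$ for all $s$ and $t<T$. The numbers $D_t$ are known.

Fix tolerances $0<\delta_t\le D_t$. A policy is a *$\delta$-policy* if

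1. each $x_s$ lies in $C_s$ and has integer $z_s$;
2. its integer decisions are nonanticipative;
3. every vertex $\nu$ of stage $t<T$ has a center $\hat u(\nu)$ with $|u_{st}-\hat u(\nu)|\le\delta_t$ for all scenarios $s$ through $\nu$.

The last condition is a scenario-by-scenario form of the usual PH stopping test. Define

$$K_t=\lfloor D_t^2/\delta_t^2\rfloor+1\ \ge 2,\qquad N=K_1K_2\cdots K_{T-1}.$$

Our contributions are as follows.

- We find a $\delta$-policy of cost at most $z^\star$ with at most $(2SM)^N$ convex trust-region subproblems (Theorem 1). Hypotheses A3, A4 and A9 are not used.
- Under a compactness condition, shrinking the tolerances gives lower bounds that converge to $z^\star$ and policies whose accumulation points are optimal. With only the upper-bound half of A9, feasible upper bounds converge as well. Under complete Lipschitz recourse, we obtain an exactly feasible policy with an explicit gap (Corollaries 1 and 2).
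- For costs in $[0,1]$, a randomized variant with additive error $\varepsilon$ needs $S\,(MT/\varepsilon)^{O(N)}$ subproblems (Theorem 2). For such costs, ordinary PH subproblems can replace the trust-region ones, with a small loss in the tolerances (Proposition 2).
- For fixed $T$, small tolerances and unrestricted dimension, no method based on convex scenario subproblems can improve either exponent by more than a constant factor (Theorem 3).

The tools have clear precedents. Our distance argument is that of the relaxation and perceptron methods (Agmon, 1954; Novikoff, 1962), which Gruntkowska et al. (2025) apply to trust-region proximal steps. Enumerating short update sequences gives dimension-free algorithms in learning and clustering (Ben-David and Simon, 2000; Bădoiu et al., 2002), and Kumar et al. (2004) use sampling to obtain linear time. For $T=2$, our algorithm adapts these ideas. The nesting of stages resembles the method of Lan and Zhou (2021) for convex programs. What we add is a recursion that handles integer decisions at every stage without loss of tolerance, together with the matching lower bound.

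There are also limitations. Atakan and Sen do not require the radii in B2, and $M$ is exponential in the number of integer variables of one scenario. In small dimension and at high accuracy, the bound of Zhang and Sun is smaller than ours. We report no computational experiments.

In §2 we describe the subproblems, and in §3 we develop the general algorithm. Problems with bounded costs are treated in §4. The lower bound is proved in §5, and §6 concludes.

## 2. Progressive Hedging and Its Subproblems

**Branching on nodal relaxations.** PH-BAB bounds each node by its convex relaxation. To see what this can cost, give each of $S$ equally likely scenarios one last-stage binary variable with cost $|2z-1|$. Then $z^\star=1$, and a node with $k$ fixed variables has relaxation value $k/S$. To prove $z^\star\ge1/2$, every leaf of the search tree must have depth at least $S/2$. There are then at least $2^{S/2}$ leaves, however accurately the relaxations are solved. A polynomial bound therefore requires a change in the algorithm.

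**The subproblem.** For a scenario $s$ and an integer vector $z$, let $C_s(z)$ be the set of points of $C_s\cap\operatorname{dom}f_s$ with integer part $z$. PH penalizes the distance to a nonanticipative center $\hat u$. We use the constrained form of this subproblem:

$$v=\min\big\{f_s(x)\ \big|\ x\in C_s(z),\ \ |u_t-\hat u_t|\le\delta_t\ \ \forall t<T\big\},\tag{1}$$

with $v=+\infty$ if it is infeasible.

The $u$-parts of the points of $C_s(z)$ that cost less than $v$ form a convex set disjoint from the trust region. If this set is nonempty, the separation theorem gives a vector $a=(a_1,\dots,a_{T-1})\ne0$ such that

$$\sum_{t<T}a_t\cdot(u'_t-\hat u_t)\ \ge\ \sum_{t<T}\delta_t|a_t|\qquad\text{for all }x'\in C_s(z)\text{ with }f_s(x')<v.\tag{2}$$

We call $a$ a *cut*. Its existence needs no constraint qualification.

**B3.** Problem (1) can be solved, or found infeasible, in finitely many steps. The solver also returns a cut whenever some point of $C_s(z)$ costs less than $v$.

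This is the counterpart of Atakan and Sen's A1. If the constraints $\frac12|u_t-\hat u_t|^2\le\frac12\delta_t^2$ have multipliers $\rho_t$, then the solution of (1) minimizes the PH objective $f_s(x)+\sum_t\frac{\rho_t}2|u_t-\hat u_t|^2$, and one may take $a_t=\rho_t(u_t-\hat u_t)$. We do not use the linear multiplier term of PH.

## 3. General Framework

The algorithm rests on a disjunction. A policy that is cheaper than the current candidate must be cheaper in some scenario, with some integer vector, and so it satisfies one of the cuts (2). We branch over the cuts. Each child node inherits its parent's center and moves it one step along its cut.

A node of stage $t$ is fathomed at depth $K_t$. We will see that its cuts then combine into a single cut on the earlier stages, which is passed to the parent vertex.

Algorithm 1 takes a vertex $\nu$ of stage $t$ and a history $H=(\hat u_\tau,z_\tau)_{\tau<t}$. It returns a policy for the scenarios through $\nu$, its conditional expected cost $v$, and a list $\mathcal L$ of cuts with components $a_1,\dots,a_{t-1}$. If no policy is found, then $v=+\infty$.

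We write $\pi_{\nu'}$ for the conditional probability of a child $\nu'$, and $\Pi_t$ for the projection onto the ball $\{|u_t|\le D_t\}$. We also put $a_{<t}=(a_1,\dots,a_{t-1})$.

**Algorithm 1: Search$(\nu,H)$**

```
 1  Let t be the stage of ν. Set v ← +∞ and L ← ∅.
 2  if t = T then
 3      for each z_T ∈ Z_T do
 4          Solve (1) for scenario ν, and add its cut (if any) to L.
 5          If its value is below v, update v and store its solution.
 6  else
 7      for each z_t ∈ Z_t do
 8          Open the node (û_t, A, k) = (0, 0, 0).
 9          while some node is open do
10              Remove an open node (û_t, A, k).
11              if k = K_t then add A to L.                  // fathom
12              else
13                  Call Search(ν', (H, û_t, z_t)) for each child ν',
                      obtaining v(ν') and L(ν').
14                  If Σ π_ν' v(ν') < v, update v and store the
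                      union of the children's policies.
15                  for each cut a in the lists L(ν') do     // branch
16                      if a_t = 0 then add a_{<t} to L.
17                      else open the node
                          (Π_t(û_t + δ_t a_t/|a_t|), A + a_{<t}/|a_t|, k+1).
18  return the stored policy, v and L.
```

The main call is made at the root with the empty history. By construction, any policy it returns is a $\delta$-policy.

For the analysis, fix $X^\star$ as in B2. Let $c^\star(\nu)$ be its conditional expected cost given $\nu$, and let $u^\star_\tau,z^\star_\tau$ be its decisions along the path to $\nu$. A call at stage $t$ is *consistent* if $z_\tau=z^\star_\tau$ for all $\tau<t$. For such a call, define

$$e(a)=\sum_{\tau<t}\big[a_\tau\cdot(u^\star_\tau-\hat u_\tau)-\delta_\tau|a_\tau|\big].$$

This function is positively homogeneous and satisfies $e(a+a')\ge e(a)+e(a')$. A cut is *valid* for the call if $a\ne0$ and $e(a)\ge0$. At the root the sum is empty, and no cut is valid.

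Within a consistent call, a node is *good* if it belongs to the loop with $z_t=z_t^\star$, and every cut used to reach it was valid for the child call that returned it. The initial node of that loop is good. All child calls made at a good node are consistent.

**Proposition 1.** *Consider a good node of a consistent call at stage $t<T$.*

*(a) If the node has depth $K_t$, then its vector $A$ is valid for the call.*

*(b) If it has smaller depth and line 15 processes a valid cut, then either a good node of the next depth is opened, or a valid cut is added to $\mathcal L$.*

*Proof.* If a valid cut has $a_t=0$, then $a_{<t}\ne0$ and $e(a_{<t})\ge0$. Otherwise it opens a good node. This proves (b).

For (a), let $\hat u_t^0=0,\hat u_t^1,\dots,\hat u_t^{K_t}$ be the centers along the path to the node. Let $a^0,\dots,a^{K_t-1}$ be the cuts used, scaled so that $|a^k_t|=1$. Their validity means that

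$$a^k_t\cdot(u^\star_t-\hat u^k_t)\ \ge\ \delta_t-e(a^k_{<t}).$$

Since $\Pi_t$ is nonexpansive and fixes $u_t^\star$,

$$\begin{aligned}|u^\star_t-\hat u_t^{k+1}|^2&\le|u^\star_t-\hat u_t^k|^2-2\delta_t\,a^k_t\cdot(u^\star_t-\hat u^k_t)+\delta_t^2\\&\le|u^\star_t-\hat u_t^k|^2-\delta_t^2+2\delta_t\,e(a^k_{<t}).\end{aligned}$$

We have $A=\sum_ka^k_{<t}$. Summing over $k$ and using the superadditivity of $e$ gives

$$0\le D_t^2-K_t\delta_t^2+2\delta_t\,e(A).$$

Since $K_t\delta_t^2>D_t^2$, it follows that $e(A)>0$. In particular, $A\neq0$. ∎

The combined cut keeps the full margins $\delta_\tau$ of the earlier stages. This allows the argument to be repeated up the scenario tree.

**Theorem 1.** *Under B1–B3, Algorithm 1 returns a $\delta$-policy $X$ with $F(X)\le z^\star$ after solving at most $(2SM)^N$ subproblems (1).*

*Proof.* We first prove the following by backward induction on the stage:

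$$\text{every consistent call returns either }v\le c^\star(\nu)\text{ or a valid cut.}\tag{3}$$

At a leaf $s$, consider the subproblem with $z_T=z_T^\star$. If its value exceeds $f_s(x_s^\star)$, then (2) applies to $x_s^\star$, and its cut is valid.

Now let $t<T$, and suppose that the call returns $v>c^\star(\nu)$. At every good node of depth less than $K_t$, line 14 gives

$$\sum_{\nu'}\pi_{\nu'}v(\nu')\ge v>c^\star(\nu)=\sum_{\nu'}\pi_{\nu'}c^\star(\nu').$$

Hence some child has $v(\nu')>c^\star(\nu')$, and by induction it returns a valid cut. Apply Proposition 1(b) repeatedly, starting at the initial good node. Either a valid cut enters $\mathcal L$, or we reach a good node of depth $K_t$. In the latter case Proposition 1(a) supplies a valid cut. This proves (3). No cut is valid at the root, so the main call returns $v\le z^\star$.

It remains to count the subproblems. Each cut returned by a non-leaf call can be charged to a distinct cut received from a child call, namely the last one used to form it. By induction, a call returns no more cuts than it solves subproblems.

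Let $W(\nu)$ be the largest number of subproblems in a call at $\nu$, and let $B(\nu)=\sum_{\nu'}W(\nu')$, summed over the children of $\nu$. A node of depth less than $K_t$ costs at most $B(\nu)$ subproblems and opens at most $B(\nu)$ nodes. Therefore

$$W(\nu)\le|Z_t|\sum_{k=1}^{K_t}B(\nu)^k.$$

Let $W_t$ be the sum of $W(\nu)$ over the vertices of stage $t$. The numbers $B(\nu)$ of that stage add up to $W_{t+1}$, so $\sum_\nu B(\nu)^k\le W_{t+1}^k$. Consequently,

$$1+W_t\le|Z_t|\,(1+W_{t+1})^{K_t},\qquad 1+W_T\le2S|Z_T|.$$

Unrolling this recursion gives

$$W_1\le(2S)^N\prod_{t=1}^T|Z_t|^{K_1\cdots K_{t-1}}\le(2SM)^N.\qquad∎$$

**Remark 1.** There is no master problem. If a scenario has $n$ variables and policies are stored by pointers, the remaining work is $O(Tn)$ arithmetic operations and square roots per subproblem.

We next recover the limit statements of Atakan and Sen. Let $X^j$ be the output for $\delta_t=2^{-j}D_t$, and put $z_L^j=\max_{i\le j}F(X^i)$.

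**Corollary 1.** *Assume B1–B3. Suppose that the sets $\{x\in C_s(z): f_s(x)\le\alpha,\ |u_t|\le2D_t\ \forall t<T\}$ are compact for all $s$, $z$ and $\alpha\in\mathbb R$.*

*(a) We have $z_L^j\nearrow z^\star$. The sequence $X^j$ is bounded, and all its accumulation points are optimal. For all large $j$, the integer part of $X^j$ is that of an optimal policy.*

*(b) Suppose also that, for each feasible choice of all integer decisions, some iterative procedure yields feasible policies whose costs tend to the best cost for that choice. In round $j$, advance this procedure by one finite step for the integer part of $X^j$. Then the best feasible cost found satisfies $z_U^j\searrow z^\star$, and every accumulation point of the corresponding policies is optimal.*

*Proof.* The centers have norm at most $D_t$, so $|u^j_{st}|\le2D_t$. The compactness hypothesis bounds each $f_s(x^j_s)$ from below. Since $F(X^j)\le z^\star$ and $p_s>0$, each is also bounded from above. Thus $X^j$ is bounded.

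Let a subsequence converge to $\bar X$. The sets $C_s$ are closed and the tolerances tend to zero, so $\bar X$ is feasible. Along the subsequence,

$$z^\star\le F(\bar X)\le\liminf F(X^j)\le z^\star.$$

Hence $\bar X$ is optimal, and $F(X^j)\to z^\star$ along the whole sequence. There are finitely many integer parts, and any that occurs infinitely often belongs to an accumulation point. This proves (a).

Some optimal integer part therefore receives infinitely many steps in (b), which gives $z_U^j\to z^\star$. The last assertion follows because the feasible set is closed and $F$ is lower semicontinuous. ∎

The extra hypothesis in (b) is the upper-bound half of A9. The following condition gives feasible policies directly.

**B4.** There are convex sets $U_t$ and numbers $L_t>0$ with the following property. Whenever $C_s(z)\ne\emptyset$, its projection on $u$ is $U_1\times\dots\times U_{T-1}$, and the minimum of $f_s$ over the feasible $y$ is attained and is $L_t$-Lipschitz in each $u_t$.

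**Corollary 2.** *Under B4, any $\delta$-policy $X$ of finite cost can be converted, with $S$ further convex subproblems, into a feasible policy of cost at most $F(X)+2\sum_tL_t\delta_t$. In particular, under B1–B4, a feasible policy and a lower bound with gap at most $\varepsilon$ are obtained from $(2SM)^N+S$ convex subproblems, where*

$$N\le\prod_{t<T}\Big(\big(2TL_tD_t/\varepsilon\big)^2+2\Big).$$

*Proof.* At each vertex of stage $t<T$, adopt the decision $u_{st}\in U_t$ of one scenario through it. This moves every stage-$t$ decision by at most $2\delta_t$. Keep the integer decisions and reoptimize $y$ in each scenario. B4 gives feasibility and the cost bound. For the second statement, apply Theorem 1 with $\delta_t=\min\{D_t,\varepsilon/(2TL_t)\}$. ∎

## 4. Specialization to Programs with Bounded Costs

In this section we assume the following.

**B5.** Each $f_s$ takes values in $[0,1]$ on each $C_s(z)$.

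### 4.1. Sampling the Branching Scenario

The factor $S^N$ arises because Algorithm 1 branches on the cuts of every child. If the candidate is more than slightly suboptimal, a random child has a fair chance of providing a valid cut.

Fix $\varepsilon\in(0,1]$ and let $J=\lceil4T/\varepsilon\rceil$. **Algorithm 2** is Algorithm 1 with two changes.

1. Line 15 uses the list of only one child. If some child has $v(\nu')=+\infty$, such a child is selected. Otherwise a child is drawn with probabilities $\pi_{\nu'}$.
2. For each $z_t$, lines 8–17 are repeated $J^{K_t+1}$ times.

All calls and repetitions use independent random draws.

**Theorem 2.** *Under B1–B3 and B5, Algorithm 2 solves at most $S\,(4J^4M)^N$ subproblems and always returns a $\delta$-policy $X$. With probability at least $1-e^{-J}$, it satisfies $F(X)\le z^\star+\varepsilon$.*

*Proof.* We first show that every consistent call returns a finite value or a valid cut. At leaves this follows from (3). If a non-leaf call returns $+\infty$, then at each good node of depth less than $K_t$ the selected child has infinite value. By induction that child returns a valid cut, and Proposition 1 applies as before. In particular, the root value is finite.

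Say that a consistent call at stage $t$ *fails* if it returns no valid cut and

$$v>c^\star(\nu)+4(T-t)/J.$$

We show by backward induction that this has probability at most $e^{-J}\le1/J$. Leaves never fail.

Let $t<T$. Consider one repetition with $z_t=z_t^\star$, and condition on reaching a good node of depth less than $K_t$. The failing children have expected $\pi$-weight at most $1/J$. By Markov's inequality, their weight is at most $2/J$ with probability at least $1/2$. On that event there are three cases.

- Some child has infinite value. Then the selected child provides a valid cut.
- All values are finite, and the children with valid cuts have weight greater than $2/J$. Then one of them is selected with probability at least $2/J$.
- All values are finite, and the children with valid cuts have weight at most $2/J$. Outside a set of weight at most $4/J$, every child then has $v(\nu')\le c^\star(\nu')+4(T-t-1)/J$. The remaining children have $v(\nu')\le c^\star(\nu')+1$ by B5. The candidate in line 14 therefore prevents failure.

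Thus, with conditional probability at least $1/J$, either failure is prevented or a valid cut is processed. In the latter event, follow the first valid cut in the selected list. By Proposition 1, at most $K_t$ such steps prevent failure. Each repetition therefore succeeds with probability at least $J^{-K_t}$, and the call fails with probability at most

$$(1-J^{-K_t})^{J^{K_t+1}}\le e^{-J}.$$

At the root this gives the cost estimate.

For the count, let $\beta_t\geq 1$ bound both the list length and the number of subproblems *per scenario* in a stage-$t$ call. We may take $\beta_T=|Z_T|$. One repetition has at most $(2\beta_{t+1})^{K_t-1}$ nodes of depth less than $K_t$. Each of them processes at most $\beta_{t+1}$ cuts and costs at most $\beta_{t+1}$ subproblems per scenario. Since $J^{K_t+1}\le J^{2K_t}$, we may take

$$\beta_t=|Z_t|\,(2J^2\beta_{t+1})^{K_t}.$$

Every $K_t$ is at least 2, so $K_1+K_1K_2+\dots+N\le2N$. Hence $\beta_1\le M^N(2J^2)^{2N}$. ∎

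### 4.2. Implementation with PH Subproblems

Under B5, neither trust-region constraints nor dual information are needed. Define $\|u\|^2=\sum_{t<T}|u_t|^2/(T\delta_t^2)$, with inner product $\langle\cdot,\cdot\rangle$, and consider

$$\min\Big\{f_s(x)+\frac\rho2\|u-\hat u\|^2\ \Big|\ x\in C_s(z)\Big\}.\tag{4}$$

After rescaling the variables, this is the PH subproblem with fixed integer variables and zero multiplier.

**Proposition 2.** *Assume B1, B2 and B5, and suppose that (4) can be solved or found infeasible. Let $\eta\in(0,1]$ and $I=\lceil\log_2(2N/\eta)\rceil$. Each subproblem (1) can be replaced by at most $2+\lceil\log_2I\rceil$ subproblems (4). The conclusions of Theorems 1 and 2 then hold with output tolerances $2\sqrt T\,\delta_t$ and an additional cost error $\eta$.*

*Proof.* If $C_s(z)$ is empty, return $v=+\infty$ and no cut. Otherwise let $x$ solve (4), put $r(\rho)=\|u-\hat u\|$, and define $a$ by $a\cdot w=\langle u-\hat u,w\rangle$. The Cauchy–Schwarz inequality gives $\sum_t\delta_t|a_t|\le r(\rho)$. Optimality gives, for every $x'\in C_s(z)$,

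$$a\cdot(u'-\hat u)\ \ge\ r(\rho)^2+\big(f_s(x)-f_s(x')\big)/\rho.\tag{5}$$

Use the first of the following cases that applies.

*Case $r(1)>2$.* Return $v=+\infty$ and the cut $a$. The right side of (5) is at least $r(1)^2-1\ge r(1)$, so (2) holds.

*Case $r(2^{-I})\le2$.* Return the corresponding $x$ and $v=f_s(x)$, with no cut. If $x'\in C_s(z)$ has $|u'_t|\le D_t$ for all $t$, then $\|u'-\hat u\|^2\le4N$. Hence $v\le f_s(x')+\eta$.

*Otherwise,* bisection on $i\in\{0,\dots,I\}$ finds $\rho=2^{-i}$ with $r:=r(\rho)\le2<r':=r(\rho/2)$. Add the optimality inequalities of the two solutions, each tested at the other, and apply Cauchy–Schwarz. This gives $(r-r'/2)(r'-r)\ge0$, so $r>1$. Return the solution $x$ for $\rho$, its value $v=f_s(x)$, and its cut. Since $r^2\ge r$, inequality (5) implies (2).

Every returned point has $\|u-\hat u\|\le2$, and so $|u_t-\hat u_t|\le2\sqrt T\delta_t$. Every consistent leaf call returns either $v\le c^\star+\eta$ or a valid cut. The proofs of both theorems now apply with $c^\star+\eta$ in place of $c^\star$. ∎

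To restore the original tolerances, start from $\delta_t/(2\sqrt T)$. This multiplies $N$ by at most $(4T)^{T-1}$.

## 5. Optimality of the Exponent

We now show that the product over the stages in $N$ is unavoidable.

### 5.1. Oracle Model

A *query* specifies a scenario $s$ and any closed proper convex function $G$, which may include indicator functions of constraints. The oracle either reports infeasibility or returns a minimizer of $f_s+G$ over $C_s$. It may add any information determined by $C_s$, $G$ and the values of $f_s$ arbitrarily near that minimizer, such as subgradients or multipliers.

An algorithm must work with every such oracle, and all its other computation is free. The model covers (1), (4), and the scenario subproblems of PH-BAB. A query with integrality enforced can be simulated by $M$ queries.

**Theorem 3.** *Let $T\ge2$, $m\ge1$ and $b\ge32$ be integers, and let $0<\delta_t\le1/(32T)$. Put*

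$$k_t=\lfloor(32T\delta_t)^{-2}\rfloor,\qquad N_0=k_1\cdots k_{T-1},\qquad M=2^m,\qquad\varepsilon_0=\frac1{96Tb}.$$

*There is a family of instances with $S=bN_0$ equally likely scenarios and $m$ binary variables per scenario. They satisfy B1, B2, B4 and B5, with $D_t=1$ and $L_t=\sqrt{k_t}$. Suppose that a randomized algorithm makes at most $W$ queries and, on each instance, returns a $\delta$-policy of cost at most $z^\star+\varepsilon_0$ with probability at least $1/2$. Then*

$$W+1\ \ge\ \tfrac12\,(bM/2)^{N_0/5}.$$

### 5.2. The Instances

Each stage magnifies one block of the preceding decision. In this way the last-stage binary variables control $N_0$ tiny blocks of the first-stage vector. We then hide a small dip in the cost, in the manner of Nemirovski and Yudin (1983). Combining convex functions indexed by the vertices of a cube is also a known device; compare Basu et al. (2023).

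Index the scenarios by $(i_1,\dots,i_{T-1},i)$, with $1\le i_t\le k_t$ and $1\le i\le b$. The index $i_t$ is revealed after stage $t$, and $i$ is revealed together with $i_{T-1}$. The $b$ scenarios that share $g=(i_1,\dots,i_{T-1})$ form a *group*.

Let $q=b(M-1)$. Label the unit vectors of $\mathbb R^q$ as $\mathbf e_{ij}$, where $1\le i\le b$ and $j\in\{0,1\}^m\setminus\{0\}$. Let $U_T$ be the unit ball of $\mathbb R^q$, and define recursively

$$U_t=\big\{(u^{[1]},\dots,u^{[k_t]})\ :\ \sqrt{k_t}\,u^{[l]}\in U_{t+1}\text{ for all }l\big\}.$$

Each $U_t$ lies in a unit ball. Every scenario has the feasible set $C_s=U_1\times\dots\times U_{T-1}\times[0,1]^m$, and the binary variables belong to stage $T$. In a given scenario, write $P_tu=\sqrt{k_t}\,u^{[i_t]}$.

A *word* $c$ assigns one of the $q$ labels to each group. Let $\xi_c=N_0^{-1/2}(\mathbf e_{c(g)})_g$, which is a unit vector in $U_1$. Define

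$$h_c(u)=\tfrac12|u|^2-\tfrac12\big(\tfrac12-|u-\xi_c|\big)_+^2 .$$

Up to an affine term, $h_c$ is a function of $r=|u-\xi_c|$ that equals $r/2-1/8$ for $r\le1/2$ and $r^2/2$ otherwise. Hence $h_c$ is convex. On $U_1$ it is $\frac32$-Lipschitz and takes values in $[0,\frac12]$, and $h_c(\xi_c)=3/8$.

For $w\in U_T$, put $\psi_{i0}(w)=1$ and $\psi_{ij}(w)=2|w-\mathbf e_{ij}|$ for $j\ne0$. These functions take values in $[0,4]$. Let

$$\psi_i(w,z)=\max_{j\in\{0,1\}^m}\big\{\psi_{ij}(w)-4\|z-j\|_1\big\}.$$

Since $\|z-j\|_1$ is affine on $[0,1]^m$, the function $\psi_i$ is convex. It also satisfies $\psi_i(w,j)=\psi_{ij}(w)$.

Instance $c$ has the following costs on $C_s$, extended by $+\infty$ outside:

$$f^c_s(u,z)=\frac1{3T}\Big[\psi_i(P_{T-1}u_{T-1},z)+\frac1b\Big(\sum_{t=1}^{T-2}|P_tu_t-u_{t+1}|+h_c(u_1)\Big)\Big].$$

At integer points the bracket lies in $[0,4+2T/b]$ and is $3\sqrt{k_t}$-Lipschitz in $u_t$. The instances therefore have the properties listed in the theorem.

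### 5.3. Proof of Theorem 3

Write $\Psi(X)=b\,(3T\,F(X)-1)$, and let $\mathbb E$ denote the average over scenarios.

*Step 1: a cheap policy.* Take $u_1=\xi_c$ and $u_{t+1}=P_tu_t$. In a group with $c(g)=(i,j)$, let scenario $i$ choose $z=j$ and let the others choose $z=0$. This policy is feasible and has $\Psi=-1+3/8$. Every successful output must therefore satisfy

$$\Psi\le-\tfrac58+3Tb\,\varepsilon_0=-\tfrac{19}{32}.\tag{6}$$

*Step 2: a successful output locates $\xi_c$.* Consider a $\delta$-policy with centers $\hat u_t$, and suppose that $|u_{s1}-\xi_c|\ge1/2$ for all $s$. Put $\theta=1/(32T)$, so that $\delta_t\le\sqrt{k_t}\,\delta_t\le\theta$. Let $w=P_{T-1}u_{T-1}$ and $\hat w=P_{T-1}\hat u_{T-1}$. The vector $\hat w$ is constant in each group, and $|w-\hat w|\le\theta$.

A scenario has $\psi_i<1$ only if it chooses $j\ne0$ with $|w-\mathbf e_{ij}|<1/2$. At most one scenario per group can do so, because $1+2\theta<\sqrt2$. For that scenario, $1-\psi_i\le|w|\le|\hat w|+\theta$. Thus

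$$b\,\mathbb E[\psi_i-1]\ge-\mathbb E|\hat w|-\theta.\tag{7}$$

The center $\hat u_t$ does not depend on $i_t$, and the mean of $|P_t\hat u_t|^2$ over $i_t$ equals $|\hat u_t|^2$. Hence $\mathbb E|\hat u_t|\ge\mathbb E|P_t\hat u_t|$. This gives $\mathbb E|\hat u_{T-1}|\ge\mathbb E|\hat w|$ and, for $t\le T-2$,

$$\mathbb E|P_tu_t-u_{t+1}|\ge\mathbb E|\hat u_{t+1}|-\mathbb E|\hat u_t|-2\theta.\tag{8}$$

Finally, $h_c(u_1)=\frac12|u_1|^2\ge|u_1|-\frac12$ in every scenario, so

$$\mathbb E\,h_c(u_1)\ge|\hat u_1|-\theta-\tfrac12.\tag{9}$$

Adding (7)–(9) yields $\Psi\ge-\frac12-2(T-1)\theta>-\frac{18}{32}$, which violates (6). In a successful output, some $u_{s1}$ is therefore within $1/2$ of $\xi_c$. The first-stage decision of scenario 1 is then within $1/2+2\delta_1\le17/32$ of $\xi_c$.

*Step 3: few words are near any point.* Suppose that $\xi_c$ and $\xi_{c'}$ are both within $17/32$ of a given point. If the words differ in $l$ groups, then

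$$2l/N_0=|\xi_c-\xi_{c'}|^2\le(17/16)^2.$$

So they agree in at least $2N_0/5$ groups. For fixed $c'$ and uniformly random $c$, this happens with probability at most $2^{N_0}q^{-2N_0/5}$. Since $q\ge32$, any fixed point is within $17/32$ of $\xi_c$ with probability at most $q^{-N_0/5}$.

*Step 4: distant answers reveal nothing.* Define a reference instance by replacing $h_c$ with $\frac12|u|^2$, and fix an oracle for it. Suppose that a reference answer has $|u_1-\xi_c|>1/2$. The two costs agree near that answer, so it is a local minimizer for instance $c$. By convexity it is a global one. Let the oracle for instance $c$ repeat the reference answer in all such cases. Reports of infeasibility are the same for all instances.

Fix the algorithm's random choices, and run it on the reference instance for at most $W$ queries. The answers and the output of scenario 1 give at most $W+1$ first-stage points, none of which depends on $c$. If all of them are farther than $17/32$ from $\xi_c$, then the run on instance $c$ is identical, and it fails by Step 2.

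By Step 3, the success probability averaged over $c$ and the random choices is at most $(W+1)q^{-N_0/5}$. This average is at least $1/2$, and $q\ge bM/2$. ∎

### 5.4. Comparison with the Upper Bounds

In Theorem 3 we have $K_t\le(64T)^2k_t$, and so $N_0\ge N/(64T)^{2(T-1)}$. For fixed $T$, this has three consequences.

- If $b\ge N_0$, then $b\ge\sqrt S$, and the lower bound is $(SM)^{\Omega(N)}$. This matches Theorem 1.
- In terms of $\varepsilon=\varepsilon_0$, the lower bound is $(M/\varepsilon)^{\Omega(N)}$. This matches the factor that multiplies $S$ in Theorem 2.
- Feasible policies are $\delta$-policies. Take $b=32$, let all $k_t$ be equal, and rescale the costs. Finding a feasible $\varepsilon$-optimal policy under complete $L$-Lipschitz recourse, with $D_t=1$, then needs $M^{\Omega((L/\varepsilon)^{2(T-1)})}$ queries. The power $2(T-1)$ of $1/\varepsilon$ in Corollary 2 is therefore optimal.

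## 6. Conclusion

For a fixed horizon and fixed relative tolerances, branch and bound with convex proximal subproblems need not be exponential in the number of scenarios or in the number of continuous variables. Its worst-case exponent is of order $\prod_{t<T}(D_t/\delta_t)^2$, and this order is optimal among methods that use convex scenario subproblems. We have not determined the best dependence of the constant on $T$. It also remains open whether a deterministic algorithm can attain the linear dependence on $S$ of Theorem 2.
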